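# Catching Up with Frozen Prices: Task Dispatch for an Unknown Number of Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study profit-maximizing dispatch to heterogeneous processors with load limits when the number of tasks is unknown. The TDOT-G algorithm of Sundar and Liang freezes one price per processor and falls back to the next best processor when a task does not fit. We ask how many more tasks such a rule needs to catch up with the offline optimum. We consider i.i.d. tasks from a known, finitely supported distribution, and large load limits. For every $\epsilon>0$, there are frozen prices under which $4M$ tasks yield, in expectation, a $1-\epsilon$ fraction of the offline optimum for $M$ tasks, for all $M$ simultaneously. Without the prices, or without the fallback, no finite factor suffices. No dispatcher achieves a factor below $e$ on all instances. The frozen rule attains $e$ if it follows a short greedy phase and each load limit is split into separately priced tranches. A re-solving rule also attains $e$ without knowing the distribution. The frozen prices come from fixed-point arguments, and we do not give an efficient way to compute them.**

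## I. Introduction

A cloud provider that sells processing time must place each task before it knows how many more will come. If few tasks arrive, each should go where it earns the most. If many arrive, the popular processors will fill anyway, and tasks should be steered toward the others.

Sundar and Liang [1] address this with single-shot training. Their TDOT algorithm computes one price per processor and never revises it. Their variant TDOT-G counts only fully completed tasks and adds a greedy fallback: a task that does not fit on its best processor is offered to the second best, and so on. Their prices are tuned to the expected number of tasks, and TDOT-G is evaluated only by simulation.

The fallback gives a frozen rule a form of adaptivity, since the allocation changes whenever a processor fills. This raises a question: *can one price vector serve every number of tasks at once?* Some loss is unavoidable when this number is unknown [2]. We measure the loss as a delay. A dispatcher has *catch-up factor* $\beta$ if, for every $M$, it earns from $\beta M$ tasks essentially all that an offline scheduler earns from $M$ tasks.

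Our contributions, for finitely supported i.i.d. tasks and large load limits, are as follows:

- With suitable prices, which depend on the task distribution, the TDOT-G rule has catch-up factor at most $4$ for any number of processors (Theorem 1).
- If each load limit is split into finitely many separately priced tranches, the same rule, after a short greedy phase, nearly matches any time-varying schedule at all horizons. It then has factor $e$ (Theorem 2).
- Re-solving at every arrival attains factor $e$ without knowledge of the distribution. This bound is non-asymptotic and also holds in random order (Theorem 3).
- The factor $e$ is optimal among all dispatchers. Frozen prices without fallback, and fallback without prices, both have infinite factor (Theorem 4).

## II. Related Work

The model of [1] is the AdWords problem of Mehta et al. [3]. For small bids in random order, Devanur and Hayes [2] obtain a $1-\epsilon$ ratio from prices learned once, provided that the number of arrivals is known. Without that knowledge, greedy obtains $1-1/e$ on i.i.d. input [4], and the algorithm of [3] obtains $0.76$ for small bids in random order [5]. For general resource allocation, no constant ratio is possible [6]. These results guarantee a fraction of the optimum at the same horizon, which does not imply that the optimum is reached at any later horizon. Indeed, greedy has infinite catch-up factor.

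Compensating a simple policy with extra demand goes back to Bulow and Klemperer [7], and was studied for dynamic pricing in [8]. Closest to our criterion are time-approximate earliest arrival flows [9], [10], where doubling the planning horizon gives factor $4$. Doubling also applies to our problem, but it replaces the plan at every scale. Theorem 1 obtains the same factor without replanning, and Theorems 2–4 determine the optimal factor. We know of no earlier catch-up guarantee for frozen prices.

We borrow several techniques. Following the optimum of the observed tasks, and analyzing it by revealing the input backwards, is due to Kesselheim et al. [11]. Randomly perturbing scores to break ties appears in [2]. The averaging against $dt/t$ that produces $e$ is familiar from online bidding [12]. Our lower bounds use nested eligibility, as in hierarchical load balancing [13] and the triangular instance of [14].

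## III. System Model and Problem Statement

### A. Processors and Online Task Arrival

We merge the server and processor indices of [1] into one index $i\in N=\{1,\dots,n\}$. Processor $i$ has load limit $L_i>0$ and earns $p_i>0$ per unit time. Task $j$ reveals its processing times $t_{ji}\ge0$ on arrival, and is then irrevocably placed or discarded. In units of profit, the task has value $b_{ji}=p_it_{ji}$ on processor $i$, whose budget is $B_i=p_iL_i$.

An *instance* consists of the budgets and a finitely supported distribution from which the vectors $b_j$ are drawn independently. We assume $\mathbb E[b_i]>0$ for every $i$. At *scale* $k$, the budgets are $kB_i$. We write $|y|=\sum_i y_i$, $\phi=\mathbb E[\max_i b_i]$, and $b_{\max}$ for the largest possible value.

### B. Catch-Up Factor

Let $\mathrm{OPT}(M)$ be the expected value of the offline relaxation

$$\max_{z\ge0}\ \sum_{j\le M}\sum_i b_{ji}z_{ji}\quad\text{s.t.}\quad \sum_{j\le M} b_{ji}z_{ji}\le kB_i\ \ \forall i,\qquad \sum_i z_{ji}\le1\ \ \forall j. \tag{1}$$

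Let $\mathrm{ALG}(M)$ be a dispatcher's expected profit from fully completed tasks among the first $M$. The dispatcher is never told $M$.

A dispatcher *$(\beta,\epsilon)$-catches up* on an instance if, for all sufficiently large $k$,

$$\mathrm{ALG}(\lceil\beta M\rceil)\ge(1-\epsilon)\,\mathrm{OPT}(M)\qquad\text{for all }M\ge1.$$

The *catch-up factor* of a class of dispatchers is the infimum of those $\beta$ such that, for every instance and every $\epsilon>0$, some member of the class $(\beta,\epsilon)$-catches up.

## IV. Task Dispatch with Frozen Prices

### A. Offline Solution

Let $Q$ be the set of vectors $(\mathbb E[b_iz_i(b)])_{i\in N}$ over all rules $z(b)\ge0$ with $\sum_iz_i(b)\le1$. This set is compact, convex, and downward closed in $\mathbb R_+^n$. Define

$$g(\theta)=\max\{|y|:\ y\in\theta Q,\ y\le B\}.$$

The function $g$ is nondecreasing and concave. It equals $\phi\theta$ for $\theta\le\min_iB_i/\phi$, and equals $|B|$ for large $\theta$. The expected profit vector of a solution to (1) lies in $MQ$ and is at most $kB$. Hence

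$$\mathrm{OPT}(M)\le k\,g(M/k). \tag{2}$$

### B. Online Scheduling with Greedy Fallback

Given prices $u_i\in[0,p_i)$, TDOT-G scores processor $i$ by $(p_i-u_i)t_{ji}=\alpha_ib_{ji}$, where $\alpha_i=1-u_i/p_i$. Only ratios of scores matter, so any positive *weights* $\alpha$ correspond to valid prices. We break near-ties randomly, with a tolerance $\eta\in(0,1/2]$.

**The frozen rule.** For each task, draw independent $\xi_i$ uniformly from $[1,1+\eta]$. Among the processors on which the whole task fits, choose the one with the largest score $\alpha_i\xi_ib_{ji}$. Discard the task if none of them has a positive score.

For $Z\subseteq N$ and $i\in Z$, define

$$r_i(Z)=\mathbb E\big[b_i\mathbf 1\{i\text{ has the top score in }Z\}\big],\qquad h(Z)=\mathbb E\Big[\max_{i\in Z}\alpha_i\xi_ib_i\Big],$$

with $h(\emptyset)=0$. As $Z$ shrinks, $h(Z)$ can only decrease, and each remaining $r_i(Z)$ can only increase. Moreover, for every $q\in Q$,

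$$\sum_{i\in Z}\alpha_iq_i\ \le\ h(Z)\ \le\ (1+\eta)\sum_{i\in Z}\alpha_ir_i(Z). \tag{3}$$

The *fluid trajectory* starts at $x(0)=0$. With $Z(t)=\{i:x_i(t)<B_i\}$, it has $\dot x_i=r_i(Z(t))$ for $i\in Z(t)$ and $\dot x_i=0$ otherwise. It is piecewise linear and uniquely determined. By (3), each processor fills at a finite time $\tau_i$.

We write $A(t)=|x(t)|$ and $h(t)=h(Z(t))$. Then $h(t)$ is nonincreasing, and $x_i$ is convex on $[0,\tau_i]$. If all weights outside a set $G$ are at most $a$, then (3) and $|\dot x|\le\phi$ give

$$\sum_{i\in G}\alpha_i\dot x_i(t)\ \ge\ \frac{h(t)}{1+\eta}-a\phi. \tag{4}$$

**Lemma 1.** *(i) The fill times and the trajectory are continuous in $\alpha$. (ii) For fixed $\alpha$, the ratio $\mathrm{ALG}(M)/(kA(M/k))$ tends to $1$ as $k\to\infty$, uniformly over $M\ge1$.*

*Proof.* (i) Positive scores tie with probability zero, so each $r_i(Z)$ is continuous in $\alpha$. Take weights converging to $\alpha$, and a subsequence along which the fill times converge to some $\tau'\in[0,\infty]^n$. The trajectories then converge to

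$$x'_i(t)=\int_0^{\min(t,\tau'_i)}r_i(\{l:\tau'_l>s\})\,ds. \tag{5}$$

We have $x'\le B$, and $x_i'(\tau'_i)=B_i$ whenever $\tau'_i$ is finite. Since $x'_i$ starts at zero and is convex up to $\tau_i'$, it is strictly below $B_i$ before $\tau'_i$. Thus $x'$ is the fluid trajectory of $\alpha$, and $\tau'=\tau$.

(ii) Call a processor *open* while its remaining budget is at least $b_{\max}$. Because the support is finite, a processor accepts only $O(1)$ tasks after it closes. All other accepted tasks go to the top-scoring open processor.

The open set changes at most $n$ times. Apply the strong law of large numbers, uniformly on compact time intervals, to each of the finitely many pairs $(Z,i)$. Almost surely, along any subsequence on which the closing times divided by $k$ converge, the scaled profits converge to a function of the form (5). As in (i), this function is $x$.

Therefore $\mathrm{ALG}(\lfloor kt\rfloor)/k\to A(t)$. The convergence is uniform in $t$, because these functions are monotone and bounded by $|B|$, while $A$ is continuous and reaches $|B|$. This proves the claim for $M\ge ck$, where $c=\min_iB_i/(2b_{\max})$. For $M<ck$, all processors are open, and $\mathrm{ALG}(M)=kA(M/k)$ exactly. $\square$

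### C. Performance Bound Analysis

We give larger weights to processors that fill later, so that they receive work before they become the bottleneck. If those weights are too large, however, such processors take tasks that would earn much more elsewhere. We balance the two effects through

$$P(t)=\sum_{i\in Z(t)}\alpha_ix_i(t),$$

the weighted profit already placed on unfilled processors. The weights will rise just enough to keep $P(t)$ at least $t\,h(t)/2$.

**Lemma 2.** *For any times $0<s_0<\dots<s_m$, there are levels $1=a_0\le\dots\le a_m$ and weights $\alpha_i\in[1,a_m]$ such that, for each $l\ge1$:*

*(a) $\tau_i>s_l$ implies $\alpha_i\ge a_l$, and $\tau_i<s_l$ implies $\alpha_i\le a_{l-1}$;*

*(b) if $a_l>a_{l-1}$, then $P(t)\le t\,h(t)/2$ for some $t\in(s_{l-1},s_l)$;*

*(c) if $Z(s_l)\ne\emptyset$, then $P(t)\ge t\,h(t)/2$ for some $t\in(s_{l-1},s_l)$.*

*Proof.* Let $W=11\phi/\min_i\mathbb E[b_i]$. For $\rho\in[1,W]^m$ and $\zeta\in[0,1]^{n\times m}$, put

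$$a_l=\rho_1\cdots\rho_l,\qquad \alpha_i=\prod_{l=1}^m\rho_l^{\zeta_{il}},\qquad D_l=\int_{s_{l-1}}^{s_l}\Big(P(t)-\frac{t\,h(t)}2\Big)dt.$$

Map $\zeta_{il}$ to $\zeta_{il}+\tau_i-s_l$ and $\rho_l$ to $\rho_l-D_l$, projecting each coordinate back onto its interval. By Lemma 1(i) and dominated convergence, this map is continuous. Brouwer's theorem gives a fixed point.

At the fixed point, $\zeta_{il}=1$ if $\tau_i>s_l$, and $\zeta_{il}=0$ if $\tau_i<s_l$. This gives (a). Also, $\rho_l>1$ implies $D_l\le0$, which gives (b).

For (c), suppose that $Z(s_l)\neq\emptyset$ and $D_l<0$. Then $\rho_l=W$. Let $G=\{i:\tau_i\ge s_l\}$ and $a=a_{l-1}$. By (a), all weights outside $G$ are at most $a$, and some weight in $G$ is at least $Wa$. Hence $h(G)\ge11a\phi$. For $0<t<s_l$ we have $G\subseteq Z(t)$, so (4) and $\eta\le1/2$ give

$$\frac{P(t)}t\ \ge\ \frac23h(G)-a\phi\ >\ \frac12\Big(h(G)+\frac32a\phi\Big)\ \ge\ \frac{h(t)}2.$$

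This contradicts $D_l<0$. Thus $D_l\ge0$, and (c) follows. $\square$

**Lemma 3.** *Take the weights of Lemma 2. If $1\le v<l\le m$ and $s_v\le(1-\eta)s_l/2$, then $A(s_l)\ge g(s_{v-1}/2)$.*

*Proof.* Write $s=s_l$ and $a=a_l$. If $Z(s)$ is empty, then $A(s)=|B|$ and we are done. So assume that it is not.

We first bound the excess $X(t)=\sum_i(\alpha_i-a)^+x_i(t)$ by

$$X(s)\le s\,h(s)/2. \tag{6}$$

If $a_m=a$, then $X=0$. Otherwise let $l'>l$ be the first index with $a_{l'}>a$. By (b), there is $t'\in(s,s_{l'})$ with $P(t')\le t'h(t')/2$. By (a), every processor of weight above $a$ is unfilled at $t'$. Thus $X$ is convex on $[0,t']$, with $X(0)=0$ and $X(t')\le P(t')$. It follows that

$$X(s)\le\frac{s}{t'}P(t')\le\frac{s\,h(t')}2\le\frac{s\,h(s)}2.$$

Next, by (c), choose $t\in(s_{v-1},s_v)$ with $P(t)\ge t\,h(t)/2$. Let $\bar\alpha_i=\min(\alpha_i,a)$. Throughout $[t,s]$, the processors of $Z(t)$ gain weighted profit at rate at least $h(s)/(1+\eta)$. Since $s-t\ge(1+\eta)s/2$, inequality (6) gives

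$$\sum_{i\in Z(t)}\bar\alpha_ix_i(s)\ \ge\ P(t)+\frac{(s-t)h(s)}{1+\eta}-X(s)\ \ge\ P(t)\ \ge\ \frac t2h(t).$$

Let $y$ attain $g(t/2)$. By (3), $\sum_{i\in Z(t)}\bar\alpha_iy_i\le\frac t2h(t)$. Therefore

$$\sum_{i\in Z(t)}\bar\alpha_i\big(x_i(s)-y_i\big)\ge0. \tag{7}$$

Every processor outside $Z(t)$ is full at time $s$. By (a), so is every processor with $\bar\alpha_i<a$. For all these processors, $x_i(s)=B_i\ge y_i$. We may thus raise their coefficients in (7) to $a$, which yields $a\sum_{i\in N}(x_i(s)-y_i)\ge0$. Hence $A(s)\ge g(t/2)\ge g(s_{v-1}/2)$. $\square$

**Theorem 1.** *For every instance and every $\epsilon>0$, there are prices and a tolerance, independent of $k$ and $M$, with which the frozen rule $(4,\epsilon)$-catches up.*

*Proof.* Choose $\eta$ so that $\kappa=(1-\eta)/(1+\eta)^3>1-\epsilon$. Let $d$ be the least integer with $(1+\eta)^d\ge2/(1-\eta)$. Apply Lemma 2 with $s_l=s_0(1+\eta)^l$. Take $s_0$ so small that $s_{d+1}\le\min_iB_i/\phi$, and $m>d$ so large that $g(s_m/4)=|B|$.

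For $t\in[s_{d+1},s_m]$, let $s_l$ be the last grid time not exceeding $t$. Then

$$\frac{s_{l-d-1}}2\ \ge\ \frac{t}{2(1+\eta)^{d+2}}\ \ge\ \frac{\kappa t}4.$$

Lemma 3 with $v=l-d$, together with the concavity of $g$, gives

$$A(t)\ge\kappa\,g(t/4). \tag{8}$$

Both sides of (8) are linear on $[0,s_{d+1}]$ and vanish at zero. Beyond $s_m$, the right side is constant and the left is nondecreasing. So (8) holds for all $t\ge0$. By Lemma 1(ii) and (2), $\mathrm{ALG}(4M)\ge(\kappa-o(1))\mathrm{OPT}(M)$ uniformly in $M$. $\square$

### D. Complexity Analysis

Given the prices, dispatching a task takes $O(n)$ time. The rule has no clock, and it consults the loads only to check whether a task fits. The prices themselves solve a fixed-point problem that depends on the task distribution. We prove no bound on the time or the number of samples needed to find them.

## V. Modified Algorithms with the Optimal Factor

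### A. Separately Priced Tranches

The simulations in [1] reserve part of each load limit for an initial phase, during which tasks go to their most profitable processor. We keep such a greedy phase and split the remaining load further. A *tranche dispatcher* divides each remaining budget into finitely many parts, called tranches. After the greedy phase, it runs the frozen rule, treating each tranche as a processor with its own weight.

A *schedule* is a measurable function $q(t)\in Q$. Its profit curve is

$$V(t)=\sum_i\min\Big(B_i,\int_0^tq_i(s)\,ds\Big).$$

The expected profit vectors of successive tasks under any dispatcher form a schedule, with $V(M/k)=\mathrm{ALG}(M)/k$. Schedules thus cover all adaptive behavior.

**Theorem 2.** *For every instance, schedule, and $\epsilon>0$, there is a tranche dispatcher such that, for all sufficiently large $k$,*

$$\mathrm{ALG}(M)\ge(1-\epsilon)\,kV(M/k)\qquad\text{for all }M\ge1.$$

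*In particular, some tranche dispatcher $(e,\epsilon)$-catches up.*

*Proof.* Since $Q$ is downward closed, we may assume $\int_0^\infty q_i\le B_i$. Choose $\eta$ with $(1-\eta)^2>1-\epsilon$. Let $\theta_0=\eta\min_iB_i/(2b_{\max})$ and $\Delta=\eta\theta_0$, and choose $m$ with $V(m\Delta)\ge(1-\eta)V(\infty)$.

The greedy phase lasts $\lceil k\theta_0\rceil$ tasks. For large $k$, it uses at most an $\eta$ fraction of each budget. For $i\in N$ and $1\le l\le m$, tranche $\sigma=(i,l)$ has size and deadline

$$C_\sigma=(1-\eta)\int_{(l-1)\Delta}^{l\Delta}q_i(t)\,dt,\qquad d_\sigma=l\Delta.$$

Discard empty tranches, and let $n'$ be the number that remain. We apply Section IV-B to the tranches, measuring time from the end of the greedy phase. During the $l$-th interval, the rates $q_i(t)$ can be directed to the tranches $(i,l)$. Hence, by (3), for any weights and any set $G$ of tranches,

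$$\int_0^{m\Delta}h(\{\sigma\in G:d_\sigma>t\})\,dt\ \ge\ \frac1{1-\eta}\sum_{\sigma\in G}\alpha_\sigma C_\sigma. \tag{9}$$

We claim that some weights meet every deadline. Fix $W>\max\{1,\ \phi m\Delta/(\eta^2\min_\sigma C_\sigma)\}$. Map each $\alpha_\sigma\in[1,W^{n'}]$ to the projection of $\alpha_\sigma+\tau_\sigma-d_\sigma$ onto that interval, and take a Brouwer fixed point. There, $\alpha_\sigma>1$ implies $\tau_\sigma\ge d_\sigma$, and a late tranche has weight $W^{n'}$.

Suppose that some tranche is late. In the sorted list of weights, preceded by $1$, two consecutive entries then have ratio at least $W$. So for some $a\ge1$, the set $G=\{\sigma:\alpha_\sigma\ge Wa\}$ is nonempty and all other weights are at most $a$. No tranche in $G$ fills before its deadline. Writing $S=\sum_{\sigma\in G}\alpha_\sigma C_\sigma$, we integrate (4) and use (9) to obtain

$$S\ge\frac{S}{1-\eta^2}-a\phi m\Delta.$$

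Thus $\eta^2S\le a\phi m\Delta$. This contradicts $S\ge Wa\min_\sigma C_\sigma$ and proves the claim.

The fluid profit of the tranches at time $t$ is therefore at least $(1-\eta)^2V(t)-\phi\Delta$. Let $t_0=\lceil k\theta_0\rceil/k$. Since $V$ is $\phi$-Lipschitz, the total fluid profit at time $t_0+t$ is at least

$$\phi t_0+(1-\eta)^2V(t)-\eta\phi\theta_0\ \ge\ (1-\eta)^2V(t_0+t).$$

During the greedy phase, profit grows at the maximal rate $\phi$. Lemma 1(ii) now gives the first statement.

For the second, let $y(t)$ be the minimum-norm vector attaining $g(t)$, and take $q(t)=y(t)/t$. The vector $\int_\theta^{e\theta}y(t)\,dt/t$ is an average of vectors that are at most $B$ and have coordinate sum at least $g(\theta)$. Hence $V(e\theta)\ge g(\theta)$, and (2) completes the proof. $\square$

### B. Re-solving Without Knowledge of the Distribution

The last schedule always plans as if the arrivals were about to stop. This can be done from the observed tasks alone.

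**The re-solving rule.** When task $j$ arrives, compute the minimum-norm optimal solution $z$ of (1) for tasks $1,\dots,j$, using the full original budgets. Offer task $j$ to processor $i$ with probability $z_{ji}$, and execute it if it fits.

Here we take $k=1$ and drop the assumption of finite support.

**Theorem 3.** *Suppose that the first $\lfloor eM\rfloor$ tasks are exchangeable, and that $b_{ji}\le\delta B_i$ for all $j,i$, where $\delta\le1$. Then the re-solving rule satisfies*

$$\mathrm{ALG}(\lfloor eM\rfloor)\ge(1-\delta)(1-\sqrt\delta)\,\mathrm{OPT}(M).$$

*Proof.* Let $M'=\lfloor eM\rfloor$. Since $\sum_{j=M}^{M'}1/j\ge\ln\frac{M'+1}{M}>1$, there are $c_j\in[0,1]$ with $\sum_{j=M}^{M'}c_j/j=1$. Let $Y_{ji}$ be the value offered to $i$ at step $j$, and let $y_{ji}\le B_i$ be the profit of $i$ in the $j$-th solution. Put

$$S_i=\sum_{j=M}^{M'}c_jY_{ji},\qquad U_i=\sum_{j=M}^{M'}\frac{c_j}{j}\,y_{ji}\le B_i.$$

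Condition on the unordered first $j$ tasks, and on the later tasks and offers up to $M'$. The minimum-norm solution treats tasks symmetrically, so $y_{ji}$ is then determined and $Y_{ji}$ has conditional mean $y_{ji}/j$. Thus $S_i-U_i$ is a sum of martingale differences in reverse time. This gives $\mathbb ES_i=\mathbb EU_i$ and $\mathbb E(S_i-U_i)^2\le\delta B_i\,\mathbb EU_i$. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E(S_i-B_i)^+\le\sqrt{\mathbb E(S_i-U_i)^2\,\Pr(S_i>B_i)}\le\sqrt\delta\;\mathbb EU_i.$$

Processor $i$ either accepts every offer or earns more than $(1-\delta)B_i$. Its profit is therefore at least $(1-\delta)\min(S_i,B_i)$. Finally, $\sum_i\mathbb EU_i=\sum_j(c_j/j)\,\mathrm{OPT}(j)\ge\mathrm{OPT}(M)$. $\square$

## VI. Lower Bounds

### A. Nested Instances

Let every load limit be $k$, and let $p_i=\gamma^i$ with $0<\gamma\le1/8$. Each task has a random level $J\in N$. It has $t_{ji}=1$ for $i\le J$, and $t_{ji}=0$, hence no profit, for $i>J$. Let $\Lambda_i=\Pr(J\ge i)>0$, and choose numbers

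$$T_l\ge\max_{i\le l}\frac{l-i+1}{\Lambda_i}.$$

**Lemma 4.** *If a dispatcher $(\beta,\gamma^n)$-catches up, then the expected load of processor $l$ after $\lceil\beta\lceil kT_l\rceil\rceil$ tasks is at least $(1-4\gamma-o(1))k$.*

*Proof.* With probability tending to one, the first $\lceil kT_l\rceil$ tasks include at least $k(l-i+1)-o(k)$ of level at least $i$, for every $i\le l$. By Hall's theorem, $\mathrm{OPT}(\lceil kT_l\rceil)\ge(1-o(1))k\sum_{i\le l}\gamma^i$.

If an expected fraction $w$ of processor $l$ is unused, the dispatcher earns at most $k(\sum_{i\le n}\gamma^i-w\gamma^l)$. Catching up therefore requires

$$w\gamma^l\le\sum_{i>l}\gamma^i+\gamma^n\sum_{i\le l}\gamma^i+o(1)\le4\gamma^{l+1}+o(1).\qquad\square$$

### B. Comparison of Dispatch Rules

**Theorem 4.** *(i) The class of all dispatchers has catch-up factor exactly $e$. (ii) The frozen rule without fallback, which offers each task only to its top-scoring processor, has infinite factor. (iii) The frozen rule with all prices zero has infinite factor.*

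*Proof.* (i) The upper bound is Theorem 3. For the lower bound, take $R>1$ and $\Lambda_i=R^{1-i}$. Since $xR^{-x}\le1/(e\ln R)$, we may take $T_l=R^l/(e\ln R)$. Put $T_0=0$.

Count the tasks that each processor $l$ receives by its deadline in Lemma 4. A task arriving between deadlines $l-1$ and $l$ can be counted only on a processor of index at least $l$, so its level must be at least $l$. Taking expectations and letting $k\to\infty$, we obtain

$$n(1-4\gamma)\le\beta\sum_{l=1}^n(T_l-T_{l-1})\Lambda_l=\beta\,\frac{R+(n-1)(R-1)}{e\ln R}.$$

Let $n\to\infty$, then $\gamma\to0$ and $R\to1$. This gives $\beta\ge e$.

(ii) Let $J=n$ always, and $T_l=l$. Every task is offered to processor $l$ with the same probability $\pi_l$. Lemma 4 gives $\beta l\pi_l\ge1-4\gamma-o(1)$. Since $\sum_l\pi_l\le1$, we get $\beta\ge H_n/2$, where $H_n$ is the $n$-th harmonic number.

(iii) Let $J$ be uniform, and $T_l=n$. With zero prices, the processors fill one at a time in index order. Processor $n$ receives nothing before fluid time $\sum_{i<n}1/\Lambda_i=n(H_n-1)$. Lemma 4 then forces $\beta\ge H_n-1$. $\square$

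**Remark 1.** *The proof of (i) uses only the dispatcher's ignorance of $M$. It applies even if the dispatcher sees the entire task sequence in advance and may split tasks.*

## VII. Conclusion

For finitely supported i.i.d. tasks and large load limits, ignorance of the number of tasks costs a worst-case delay factor of exactly $e$. When the distribution is known, prices need never be revised to attain this factor, provided that a short greedy phase is allowed and the load is priced in tranches. With one price per processor, as in TDOT-G, the factor lies between $e$ and $4$, and both the prices and the fallback are needed for it to be finite. We leave open its exact value and the efficient computation of the prices.
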